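# A SHORT PROOF OF n-STEP QUADRATIC CONVERGENCE FOR THE KLESSIG-POLAK CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An algorithm which minimizes a quadratic function of $n$ variables in $n$ steps may be expected to square the error every $n$ steps on a smooth, strongly convex function. The natural proof runs the algorithm on the function and on a quadratic model, and shows that the two runs stay close. For conjugate gradient methods there is an obstacle. The formulas divide by quantities which can become arbitrarily small, relative to the initial error, in the middle of a cycle. The purpose of this paper is to remove this obstacle by a scaling argument. The formulas are homogeneous of degree one, and the gradients and directions stay in a closed cone on which the denominators vanish only at the vertex. On such a cone the formulas are globally Lipschitz continuous.

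We consider the problem

$$\min\{f(z)\mid z\in\mathbb R^n\}.\tag{1.1}$$

Throughout, $f$ is twice continuously differentiable and its Hessian $H$ satisfies, for some $0<m\le M<\infty$,

$$m\|y\|^2\le\langle y,H(z)y\rangle\le M\|y\|^2\quad\text{for all }y,z\in\mathbb R^n.\tag{1.2}$$

Hence $f$ has a unique minimizer $\hat z$, and

$$m\|z-z'\|\le\|\nabla f(z)-\nabla f(z')\|\le M\|z-z'\|\quad\text{for all }z,z'\in\mathbb R^n.\tag{1.3}$$

The algorithms to be discussed are versions of the following scheme, due to Polak and Ribière [2] and to Polyak [3].

**(1.4) The Polak-Ribière Scheme.**

*Step 0:* Given $z_0$, put $h_0=g_0=-\nabla f(z_0)$ and $i=0$.

*Step 1:* Stop if $g_i=0$. Otherwise choose a real $\lambda_i$ and put $s_i=\lambda_ih_i$, $z_{i+1}=z_i+s_i$, $g_{i+1}=-\nabla f(z_{i+1})$.

*Step 2:* Put

$$h_{i+1}=g_{i+1}+\gamma_ih_i,\qquad \gamma_i=\langle g_{i+1}-g_i,g_{i+1}\rangle/\|g_i\|^2,\tag{1.5}$$

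increase $i$ by one, and return to Step 1. □

**(1.6) Definition:** A run of (1.4) is *exact* if each $\lambda_i$ minimizes $f(z_i+\lambda h_i)$ over $\lambda\ge0$. It is *reinitialized with period* $v\ge n$ if $\gamma_i$ is replaced by $0$ whenever $i+1\in I_v=\{0,v,2v,\dots\}$. □

Every step of an exact run satisfies

$$\langle g_i,h_i\rangle=\|g_i\|^2,\qquad\lambda_i>0,\qquad\langle g_{i+1},h_i\rangle=0,\tag{1.7}$$

because the first relation holds for $i=0$, each implies the next, and the last implies the first for $i+1$. We shall need one classical result, and we include its usual proof.

**(1.8) Theorem (Hestenes-Stiefel [4]):** If $f$ is quadratic and satisfies (1.2), an exact run without reinitialization stops after at most $n$ steps.

*Proof:* Let $B$ be the Hessian, and let $V_k=\operatorname{span}\{g_0,\dots,g_{k-1}\}=\operatorname{span}\{h_0,\dots,h_{k-1}\}$, with $V_0=\{0\}$. We show by induction that $g_k$ and $Bh_k$ are orthogonal to $V_k$. Suppose that this holds for $k$ and that $g_k\ne0$. Then $g_{k+1}=g_k-\lambda_kBh_k$ is orthogonal to $V_k$ and to $h_k$, hence to $V_{k+1}$. For $j<k$, the vector $Bh_j=(g_j-g_{j+1})/\lambda_j\in V_{k+1}$ is orthogonal to $g_{k+1}$ and to $h_k$, hence to $h_{k+1}$. Also, by (1.5) and (1.7),

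$$\lambda_k\langle Bh_k,h_{k+1}\rangle=\langle g_k-g_{k+1},g_{k+1}\rangle+\gamma_k\|g_k\|^2=0 .$$

This completes the induction. The $g_k$ are thus mutually orthogonal, and at most $n$ of them are nonzero. □

Convergence of exact runs under (1.2) was proved in [2]. Cohen [6], using a comparison with quadratic models that goes back to Daniel [5], showed that exact reinitialized runs satisfy

$$\|z_{i+n}-\hat z\|\le \hat q\,\|z_i-\hat z\|^2\quad\text{for all large }i\in I_v\tag{1.9}$$

with some constant $\hat q$, provided that $f$ is three times continuously differentiable. Klessig and Polak [1] gave two implementations with inexact line searches. They proved that both converge and that, under Cohen's hypotheses, the second retains (1.9). Their main theorem [1, (3.96)] says that each of the first $n$ steps after a reinitialization differs from the corresponding exact step on the quadratic model by $O(\|z_i-\hat z\|^2)$.

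Other treatments followed. McCormick and Ritter [7] gave a different proof of the rate for sufficiently accurate line searches. Lenard [8] treated a class of restarted methods, assuming a Lipschitz condition on the Hessian only at the minimizer. Closest in spirit to the present paper is the work of Stoer and Baptist [9], which deduces the rate from quadratic termination under general conditions. These proofs are still regarded as difficult: Karimi and Vavasis [10, Appendix B] only outline an adaptation of [7] to their own method, and expect a full proof to be complicated. (Our account of [7]-[9] rests on published summaries. We have made a line-by-line comparison only with [1].)

We shall prove all four principal theorems of [1], using no result of that paper. Theorems (2.7) and (2.12) below, which need only (1.2), give [1, (2.11), (2.53)]. Theorems (3.4) and (3.9) give [1, (3.13), (3.96)], with Lenard's weaker hypothesis in place of third derivatives. The comparison with a quadratic model is taken from [5], [6] and [1]. Our contribution is the way it is carried out, by the scalar recursion (2.11) and the scaling argument (3.7)-(3.8).

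## 2. CONVERGENCE OF THE FIRST IMPLEMENTATION

We begin with a condensed, equivalent statement of algorithm [1, (2.1)]. Its step size comes from Armijo's gradient method [11], applied along a line.

**(2.1) Implementation I.** Fix $\delta_0,\rho_0,\beta,\beta',\beta''\in(0,1)$. When $g_i\neq0$, iteration $i$ of (1.4) is performed as follows.

*Step 1:* Put $u=h_i/\|h_i\|$, $\theta(x)=f(z_i+xu)$, $x_0=0$ and $\ell=0$. If $\theta'(0)=0$, pass to Step 4.

*Step 2:* Let $t$ be the largest of $1,\beta,\beta^2,\dots$ for which

$$\theta(x_\ell-t\theta'(x_\ell))\le\theta(x_\ell)-\tfrac t2\,\theta'(x_\ell)^2 .\tag{2.2}$$

Put $x_{\ell+1}=x_\ell-t\theta'(x_\ell)$ and increase $\ell$ by one.

*Step 3:* If $|\theta'(x_\ell)|>\delta_i\|\nabla f(z_i+x_\ell u)\|$, return to Step 2.

*Step 4:* Take $\lambda_i=x_\ell/\|h_i\|$ and form $z_{i+1},g_{i+1},h_{i+1}$ as in (1.4). If

$$\langle g_{i+1},h_{i+1}\rangle\ge\rho_i\|g_{i+1}\|\,\|h_{i+1}\|,\tag{2.3}$$

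put $(\delta_{i+1},\rho_{i+1})=(\delta_i,\rho_i)$. Otherwise put $(\delta_{i+1},\rho_{i+1})=(\beta'\delta_i,\beta''\rho_i)$.

*Comment:* Since $\delta_i<1$, a nonzero $g_{i+1}$ is never parallel to $h_i$. Hence $h_{i+1}\ne0$ unless the run stops, and Step 1 is well defined. □

**(2.4) Lemma:** If the loop formed by Steps 2 and 3 does not end, then $z_i+x_\ell u\to\hat z$ as $\ell\to\infty$. If Step 4 is reached, then, with $c=\frac12\min\{1,\beta/M\}$,

$$f(z_{i+1})\le f(z_i)-c\,\langle g_i,h_i\rangle^2/\|h_i\|^2,\tag{2.5}$$

$$|\langle g_{i+1},h_i\rangle|\le\delta_i\|g_{i+1}\|\,\|h_i\|.\tag{2.6}$$

*Proof:* Since $\theta''\le M$, (2.2) holds whenever $0<t\le1/M$. Step 2 therefore finds a $t\ge2c$, and

$$\theta(x_{\ell+1})\le\theta(x_\ell)-c\,\theta'(x_\ell)^2 .$$

As $\theta'(0)=-\langle g_i,h_i\rangle/\|h_i\|$, this gives (2.5). Inequality (2.6) holds by the tests which lead to Step 4. If the loop does not end, then $\theta'(x_\ell)\to0$, because $\theta$ is bounded below. The inequality in Step 3 now forces $\nabla f(z_i+x_\ell u)\to0$, and (1.3) applies. □

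**(2.7) Theorem:** Suppose that (1.2) holds and that a run of (2.1) has $\rho_i\ge\rho>0$ for all $i$. Then the run stops at $\hat z$, or remains in a line search whose trial points converge to $\hat z$, or constructs an infinite sequence $z_i\to\hat z$.

*Proof:* By Lemma (2.4), only infinite sequences $\{z_i\}$ need attention. Each failure of (2.3) multiplies $\rho_i$ by $\beta''$, so there are finitely many failures. For large $i$, (2.5) then gives $f(z_{i+1})\le f(z_i)-c\rho^2\|g_i\|^2$. Hence $g_i\to0$, and $z_i\to\hat z$ by (1.3). □

It remains to verify the hypothesis on $\rho_i$. The next lemma does this, and also supplies all the a priori bounds for Section 3. It extends to inexact steps the estimate of $|\gamma_i|\,\|h_i\|$ made in [2]. It starts from the same Taylor inequality as [1, (2.40)], but retains the inner product $\langle g_i,h_i\rangle$. Put $K=2M/m$ and $L=1+2K$.

**(2.8) Lemma:** Consider a run of (1.4), with or without reinitialization, in which every step satisfies $f(z_{i+1})\le f(z_i)$ and (2.6), for some numbers $\delta_i\ge0$. Then every step satisfies

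$$\|s_i\|\le\tfrac2m\|g_i\|,\qquad\|g_{i+1}\|\le L\|g_i\|.\tag{2.9}$$

Moreover, the inequalities

$$\langle g_i,h_i\rangle\ge\tfrac12\|g_i\|^2,\qquad\tfrac12\|g_i\|\le\|h_i\|\le L\|g_i\|\tag{2.10}$$

hold for all $i$ if every $\delta_i$ is zero, and for all large $i$ if the run is infinite and $\delta_i\to0$.

*Proof:* Let $a_i=\langle g_i,h_i\rangle/\|g_i\|^2$. By Taylor's formula,

$$0\ge f(z_{i+1})-f(z_i)\ge-\langle g_i,s_i\rangle+\tfrac m2\|s_i\|^2 .$$

Hence $\|s_i\|\le\frac2m\|g_i\|$ and, since $s_i$ is a multiple of $h_i$, also $\|s_i\|\,\|h_i\|\le\frac2m|\langle g_i,h_i\rangle|$. Using $\|g_{i+1}-g_i\|\le M\|s_i\|$, we obtain (2.9) and

$$|\gamma_i|\,\|h_i\|\le\frac{M\|s_i\|\,\|h_i\|\,\|g_{i+1}\|}{\|g_i\|^2}\le K|a_i|\,\|g_{i+1}\| .$$

If $g_{i+1}=0$, then $h_{i+1}=0$ and (2.10) is trivial at $i+1$. Otherwise (1.5) and (2.6) give

$$|a_{i+1}-1|\le K\delta_i|a_i|,\qquad\|h_{i+1}\|\le(1+K|a_i|)\,\|g_{i+1}\| .\tag{2.11}$$

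If every $\delta_i$ is zero, then every $a_i$ is $1$ (recall that $h_0=g_0$). If $\delta_i\to0$, then eventually $|a_{i+1}|\le1+\frac12|a_i|$, so $\{a_i\}$ is bounded, and (2.11) shows that $a_i\to1$. In either case the first and last inequalities of (2.10) follow. The middle one follows from the first by the Schwarz inequality. □

**(2.12) Theorem:** If (1.2) holds, then for every run of (2.1) there is a $\rho>0$ such that $\rho_i\ge\rho$ for all $i$.

*Proof:* Otherwise (2.3) fails infinitely often, so that $\rho_i\to0$ and $\delta_i\to0$. By (2.10), $\langle g_i,h_i\rangle\ge\|g_i\|\,\|h_i\|/(2L)$ for large $i$. Since $\rho_i\to0$, (2.3) then holds for all large $i$, a contradiction. □

Thus the conclusion of Theorem (2.7) holds for every run.

**(2.13) Remark:** In [1, (2.16)] the bound $\rho_i\ge\rho$ is paraphrased as $\langle g_i,h_i\rangle\ge\rho\|g_i\|\,\|h_i\|$ for all $i$. We have obtained this inequality for all large $i$, which is all that is needed. It can fail for small $i$. Let $b=1/\delta_0$ and $f(x,y)=\varphi(x)+bxy+2b^2y^2$, where $\varphi$ is smooth, $\varphi''$ is bounded and at least $\frac12$, and $\varphi(x)=-x+x^2/4+x^6/4$ on $[-2,2]$. Then (1.2) holds. From $z_0=0$, algorithm (2.1) produces $z_1=(1,0)$, $g_1=(-1,-b)$ and $h_1=(1+b^2,-b)$, so that $\langle g_1,h_1\rangle=-1$. □

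## 3. RATE OF CONVERGENCE OF THE SECOND IMPLEMENTATION

Algorithm [1, (3.1)] adds reinitialization and ties the line search tolerance to the size of the gradient.

**(3.1) Implementation II.** Proceed as in (2.1), reinitializing with period $v\ge n$. Start from $\tilde\delta_0,\rho_0\in(0,1]$, let Step 4 update $\tilde\delta_i$ in place of $\delta_i$, and use $\delta_i=\min\{\tilde\delta_i,\|g_i\|\}$ in Step 3.

*Comment:* In the boundary case $\tilde\delta_0=1$ it is understood, as it must be in [1], that Step 1 never meets $h_i=0$. □

Since $0<\delta_i\le\tilde\delta_i$, the proofs of (2.4), (2.7) and (2.12) apply to (3.1) without change. From now on we fix a run of (3.1) which constructs an infinite sequence $\{z_i\}$. Then $z_i\to\hat z$ and $\delta_i\le\|g_i\|\to0$, so (2.9) and (2.10) hold for all large $i$. For the rate of convergence we assume that there is a $\Lambda$ such that

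$$\|H(z)-H(\hat z)\|\le\Lambda\|z-\hat z\|\quad\text{for all }z\text{ near }\hat z.\tag{3.2}$$

This is true whenever $f$ is three times continuously differentiable, as assumed in [1].

**(3.3) Definition:** For $i\in I_v$, the *model run* is the exact run of (1.4), started at $z_i$ and not reinitialized, for the function

$$f_i(z)=f(z_i)-\langle g_i,z-z_i\rangle+\tfrac12\langle z-z_i,H(z_i)(z-z_i)\rangle .$$

Its vectors are denoted by $g_i^j$, $h_i^j$ and $s_i^j=\lambda_i^jh_i^j$, $j=0,1,\dots$. By Theorem (1.8) it stops at an index $\nu(i)\le n$. We put $g_i^j=h_i^j=s_i^j=0$ for $j\ge\nu(i)$. □

Note that $g_i^0=h_i^0=g_i=h_i$. Since $f_i$ satisfies (1.2) with the same $m$ and $M$, (1.7) and Lemma (2.8) show that the model run satisfies (2.9) and (2.10) for every $j$.

**(3.4) Theorem:** Suppose that (1.2) holds and that there are $q$ and $N$ such that, for all $i\in I_v$ with $i\ge N$ and all $j=0,\dots,n-1$,

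$$\|s_{i+j}-s_i^j\|+\|g_{i+j+1}-g_i^{j+1}\|\le q\,\|z_i-\hat z\|^2 .\tag{3.5}$$

Then

$$\|z_{i+n}-\hat z\|\le\frac qm\,\|z_i-\hat z\|^2\quad\text{for all }i\in I_v,\ i\ge N.\tag{3.6}$$

*Proof:* Since $g_i^n=0$, (1.3) gives $m\|z_{i+n}-\hat z\|\le\|g_{i+n}-g_i^n\|$. Take $j=n-1$ in (3.5). □

To verify (3.5) we need only the following standard fact about homogeneous maps.

**(3.7) Lemma:** Let $C$ be a closed cone in a Euclidean space, not necessarily convex. Suppose that $F:C\to\mathbb R^n$ is locally Lipschitz continuous on $C\setminus\{0\}$, and that $F(tx)=tF(x)$ for all $x\in C$ and $t\ge0$. Then $F$ is Lipschitz continuous on $C$.

*Proof:* On the compact set $\{x\in C\mid\frac12\le\|x\|\le1\}$, the map $F$ has a Lipschitz constant $c_1$ and a bound $c_2$. By homogeneity, $\|F(x)\|\le c_2\|x\|$ on $C$, and it suffices to compare points with $\|y\|\le\|x\|=1$. If $\|y\|\ge\frac12$, then $\|F(x)-F(y)\|\le c_1\|x-y\|$. If $\|y\|<\frac12$, then $\|x-y\|>\frac12$ and $\|F(x)-F(y)\|\le2c_2\le4c_2\|x-y\|$. □

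**(3.8) Corollary:** Let $A=H(\hat z)$. The maps

$$S(g,h)=\frac{\langle g,h\rangle}{\langle h,Ah\rangle}\,h,\qquad D(g,h,p)=p+\frac{\langle p-g,p\rangle}{\|g\|^2}\,h,$$

given the value $0$ at the origin, have a common Lipschitz constant $\kappa$ on the respective cones

$$C_1=\{(g,h)\mid\tfrac12\|g\|\le\|h\|\le L\|g\|\},\qquad C_2=\{(g,h,p)\mid(g,h)\in C_1,\ \|p\|\le L\|g\|\}.$$

*Proof:* Both cones are closed, and both maps are homogeneous of degree one. At a nonzero point of either cone we have $g\ne0$ and $h\ne0$, so the corresponding map is smooth near that point. □

We can now prove the main theorem.

**(3.9) Theorem:** Suppose that (1.2) and (3.2) hold and that algorithm (3.1) constructs an infinite sequence $\{z_i\}$. Then there are $q$ and $N$ for which (3.5), and hence (3.6), holds.

*Proof:* Let $i\in I_v$ be large and put $r=\|z_i-\hat z\|$. We write $O(r^k)$ for any quantity whose norm is at most $r^k$ times a constant independent of $i$. For $0\le j\le n-1$, let $(g,h,s,g^+,h^+)$ stand for either of

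$$(g_{i+j},\,h_{i+j},\,s_{i+j},\,g_{i+j+1},\,h_{i+j+1}),\qquad(g_i^j,\,h_i^j,\,s_i^j,\,g_i^{j+1},\,h_i^{j+1}).$$

By (2.9) and (2.10), $(g,h,g^+)\in C_2$. Both runs start from $g_i$, and $\|g_i\|\le Mr$, so (2.9) shows that $g$, $s$ and $g^+$ are $O(r)$. In particular, $z_i,\dots,z_{i+n}$ lie within $O(r)$ of $\hat z$. We claim that both runs obey the same recursion:

$$s=S(g,h)+O(r^2),\tag{3.10}$$

$$g^+=g-As+O(r^2),\tag{3.11}$$

$$h^+=D(g,h,g^+)\qquad\text{if }j\le n-2.\tag{3.12}$$

For a model run which has already stopped, all five vectors vanish and the claim is trivial. We may therefore suppose that $g\ne0$, and hence that $h\ne0$.

Relation (3.12) is (1.5), because no reinitialization occurs strictly between $i$ and $i+n$.

Next, $g^+=g-Bs$, where $B$ is the mean of $H$ over the segment $[z_{i+j},z_{i+j+1}]$ for the actual run, and $B=H(z_i)$ for the model run. In both cases $B-A=O(r)$ by (3.2), which gives (3.11).

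Finally,

$$|\langle g^+,h\rangle|\le\|g\|\,\|g^+\|\,\|h\|=O(r^2)\,\|h\| .$$

For the actual run this follows from (2.6) and $\delta_{i+j}\le\|g_{i+j}\|$, and for the model run from (1.7). Writing $s=\lambda h$ and taking the inner product of (3.11) with $h$, we get

$$\lambda\langle h,Ah\rangle=\langle g,h\rangle+O(r^2)\,\|h\| .$$

Multiplication by the vector $h/\langle h,Ah\rangle$, whose norm is at most $1/(m\|h\|)$, gives (3.10).

Now let $\Delta$ denote the difference between corresponding vectors of the two runs. By (3.10)-(3.12) and Corollary (3.8),

$$\begin{aligned}
\|\Delta s\|&\le\kappa\,(\|\Delta g\|+\|\Delta h\|)+O(r^2),\\
\|\Delta g^+\|&\le\|\Delta g\|+M\|\Delta s\|+O(r^2),\\
\|\Delta h^+\|&\le\kappa\,(\|\Delta g\|+\|\Delta h\|+\|\Delta g^+\|)\qquad\text{if }j\le n-2.
\end{aligned}$$

For $j=0$ we have $\Delta g=\Delta h=0$. By induction on $j=0,\dots,n-1$, all the left hand sides are $O(r^2)$, and (3.5) follows. □

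In particular, $\|\lambda_{i+j}h_{i+j}-\lambda_i^jh_i^j\|\le q\|z_i-\hat z\|^2$, which is Theorem [1, (3.96)]. (The exponent $2$ is missing from the display [1, (3.97)], but appears in [1, (3.14), (3.100)].) Inequality (3.6) is the conclusion of Theorem [1, (3.13)].

## Conclusion

The convergence theory of both implementations rests on two observations. The first is that the ratio $\langle g_i,h_i\rangle/\|g_i\|^2$ obeys the recursion (2.11). This replaces the five lemmas which lead to [1, (2.53)], and confines the actual and the model runs to one cone. The second is that the step and direction formulas are Lipschitz continuous on that cone, by homogeneity alone. Together with the short computation (3.10)-(3.12), this replaces the eleven lemmas and one corollary which lead to [1, (3.96)].

The proof expands no difference of quotients, establishes no approximate conjugacy relations for the nonlinear run, and does not use Newton's method. Model runs which stop in fewer than $n$ steps, set aside in [1], are covered automatically, because the vertex belongs to the cone.

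## References

[1] R. Klessig and E. Polak, Efficient implementations of the Polak-Ribière conjugate gradient algorithm, Memorandum ERL-M279, Electronics Research Laboratory, University of California, Berkeley, 1970; SIAM J. Control, vol. 10, 1972, pp. 524-549. Item numbers refer to the memorandum.

[2] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Rev. Française Informat. Recherche Opérationnelle, vol. 3, no. 16, 1969, pp. 35-43.

[3] B. T. Polyak, The conjugate gradient method in extremal problems, USSR Comput. Math. Math. Phys., vol. 9, no. 4, 1969, pp. 94-112.

[4] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards, vol. 49, 1952, pp. 409-436.

[5] J. W. Daniel, The conjugate gradient method for linear and nonlinear operator equations, SIAM J. Numer. Anal., vol. 4, 1967, pp. 10-26.

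[6] A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, SIAM J. Numer. Anal., vol. 9, 1972, pp. 248-259.

[7] G. P. McCormick and K. Ritter, Alternative proofs of the convergence properties of the conjugate-gradient method, J. Optim. Theory Appl., vol. 13, 1974, pp. 497-518.

[8] M. L. Lenard, Convergence conditions for restarted conjugate gradient methods with inaccurate line searches, Math. Programming, vol. 10, 1976, pp. 32-51.

[9] J. Stoer, On the relation between quadratic termination and convergence properties of minimization algorithms, Part I: Theory, Numer. Math., vol. 28, 1977, pp. 343-366; P. Baptist and J. Stoer, Part II: Applications, ibid., pp. 367-391.

[10] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[11] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math., vol. 16, 1966, pp. 1-3.
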